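\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathcal R}
\newcommand{\ind}{\mathbf 1}
\title{The Query Complexity of Minimax Prediction\\
for Stationary Renewal Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Chen and Ma attain the minimax next-symbol Kullback--Leibler rate
$n^{-1/2}$ for stationary binary renewal processes in $O(n^3)$
arithmetic operations. We determine how much of the history any
predictor has to read. Suppose that $H$ further symbols are predicted
in turn, using at most $T$ queries to single symbols of a history of
length $n$. Up to absolute constants, the minimax risk per symbol is
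$(H+\min\{n,T\})^{-1/2}$ for classical queries and
$(H+\min\{n,T^2/H+T^{4/3}\})^{-1/2}$ for quantum queries.
For one symbol, the minimax rate therefore requires $\Omega(n)$
classical queries, and $O(n)$ arithmetic operations suffice. The quantum
cost is $\Theta(n^{1/2})$ queries for one symbol and $\Theta(n^{3/4})$
when $\sqrt n\le H=o(n)$. In contrast, approximating a prefix mass of
the type-uniform code within a factor of two takes $\Omega(n)$ quantum
queries in the worst case. The lower bounds are unconditional. The
quantum upper bounds count queries only.
\end{abstract}

\section{Problem and contribution}
A law $\mu$ on $\{1,2,\ldots\}$ with finite mean determines a stationary
binary process $(X_i)_{i\in\mathbb Z}$ whose ones are separated by
independent gaps with law $\mu$. Write $\R$ for the class of these
processes. If the last one before time $i$ is at $i-j$, then
\[
 \eta_i:=P(X_i=1\mid X_l,\ l<i)=\mu(j)\Big/\sum_{j'\ge j}\mu(j'),
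\]
the hazard at $j$. Let $d(p\|q)$ be the divergence, in nats, between
Bernoulli laws with means $p$ and $q$. Unless a dependence is stated,
all constants are absolute.

Han, Jiang, and Wu \cite{hjw24} showed that the minimax risk of
predicting $X_{n+1}$ from $X_1^n$ has order $n^{-1/2}$. Chen and Ma
\cite{cm26} reached this order in $O(n^3)$ arithmetic operations by
evaluating prefix masses of the type-uniform code exactly. We ask how
far that cost can be reduced. A sublinear cost is conceivable: the
answer is a single hazard, and a predictor may find the current age
first and then look only for gaps of the relevant length.

A \emph{$T$-query predictor} knows $n$, $H$, and $T$, but not $\mu$.
For $s=n+1,\ldots,n+H$ it announces a probability $\hat q_s$ and is then
shown $X_s$. It can reach the history $X_1^n$ only through queries, and
it makes at most $T$ of them in every run. A classical query returns one
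symbol $X_i$. A quantum query applies
$|i,b\rangle\mapsto|i,b\oplus X_i\rangle$. Queries may be adaptive and
may be made between predictions. Randomness, memory, and other
computation are free. The risk is
\[
 {\cal L}(P,\hat q)=\frac1H\sum_{s=n+1}^{n+H}
   \E\,d\bigl(P(X_s=1\mid X_1^{s-1})\,\|\,\hat q_s\bigr),
\]
where the expectation includes the predictor's randomness. Let
$\mathsf R_{\rm c}(n,H,T)$ and $\mathsf R_{\rm q}(n,H,T)$ be the infima
of $\sup_{P\in\R}{\cal L}(P,\hat q)$ over classical and over quantum
$T$-query predictors.

\begin{theorem}\label{thm:main}
Uniformly over integers $n,H\ge1$ and $T\ge0$,
\[
 \mathsf R_{\rm c}(n,H,T)\asymp\frac1{\sqrt{H+\ell_{\rm c}}},\qquad
 \mathsf R_{\rm q}(n,H,T)\asymp\frac1{\sqrt{H+\ell_{\rm q}}},
\]
where
\[
 \ell_{\rm c}=\min\{n,T\},\qquad
 \ell_{\rm q}=\min\{n,\ T^2/H+T^{4/3}\}.
\]
Both upper bounds are attained with all queries made before the first
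prediction.
\end{theorem}

Thus adaptive classical access to an arbitrarily long history is worth
no more, in order, than its last $T$ symbols. For a single prediction,
$T$ quantum queries are worth $T^2$ symbols of a long history. Their
worth decreases with $H$ until $H=T^{2/3}$ and then stays at $T^{4/3}$.

\begin{corollary}\label{cor:cost}
There is a constant $\gamma_0$ with the following property. For each
$\gamma\ge\gamma_0$ there is $c_\gamma>0$ such that, for
$1\le H\le c_\gamma n$, the least number of queries giving minimax risk
at most $\gamma/\sqrt n$ is
\[
 \Theta_\gamma(n)\ \text{ classically},\qquad
 \Theta_\gamma\bigl(\min\{\sqrt{nH},\,n^{3/4}\}\bigr)\ \text{ quantumly}.
\]
For $H=1$, a deterministic predictor has risk at most $\gamma_0/\sqrt n$
on $\R$ and uses $O(n)$ arithmetic operations.
\end{corollary}

When reading a symbol counts as an operation, the problem solved in
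\cite{cm26} therefore has complexity $\Theta(n)$. The case $H=1$, $T=n$
of Theorem~\ref{thm:main} is the rate of \cite{hjw24}. The contribution
is the dependence on the query budget.

Sections~\ref{sec:code}--\ref{sec:upper} prove the upper bounds, using a
code that tolerates approximate counts. Section~\ref{sec:lower} proves
all the lower bounds from one family of sources, in which each hazard
affects only rare clusters of ones.

\section{A hazard code}\label{sec:code}
Fix $N\ge2$ and put $J=\lceil N^{3/4}\rceil$. In a word $x_1^N$, the
\emph{context} $j_i$ of position $i$ is its distance from the last one
in $x_1^{i-1}$, or $\infty$ if there is none. Suppose $j_i\le J$. Among
the earlier positions with context $j_i$, let $c$ carry a one and $w$
carry a zero. Set
\begin{equation}
 \alpha_i=c+1,\qquad \beta_i=w+j_i,\qquad
 q_i=\frac{\alpha_i}{\alpha_i+\beta_i},\qquad
 r_i=\frac1{\alpha_i+\beta_i}.                    \label{eq:code}
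\end{equation}
If $j_i>J$, set $q_i=1/N$ and $r_i=0$. The code predicts a one with
probability $q_i$. The number $r_i$ will measure its sensitivity to
counting errors.

\begin{lemma}[Coding bound]\label{lem:code}
For $P\in\R$, the code applied to $X_1^N$ satisfies
\[
 \sum_{i=1}^N\E\bigl[d(\eta_i\|q_i)+r_i\bigr]=O(\sqrt N).
\]
\end{lemma}
\begin{proof}
The sum of the divergences is the expected logarithm of the ratio of
the probabilities assigned to $X_1^N$ by $(\eta_i)$ and by $(q_i)$. We
bound this logarithm on every path.

The positions with $j_i>J$ contain at most $1+N/J$ ones. They contribute
at most $2+(1+N/J)\log N=O(\sqrt N)$.

Let $c_j,w_j$ be the final numbers of ones and zeros in the finite
context $j$, and put $v_j=c_j+w_j$. Then $v_{j+1}\le w_j\le v_j$, so
$v_j\le N/j$. For $j\le J$, the code gives these symbols probability
\[
 c_j!\,\frac{(w_j+j-1)!}{(j-1)!}\,\frac{j!}{(v_j+j)!}.
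\]
The true hazard is constant on them and gives probability at most
$c_j!w_j!/v_j!$. Put
$\Phi(v,b)=\log\binom{v+b}b=\sum_{l=1}^b\log(1+v/l)$. Context $j$
contributes at most $\Phi(v_j,j)-\Phi(w_j,j-1)$. Since $w_j\ge v_{j+1}$,
the sum over $j\le J$ is at most
\[
 \Phi(v_1,1)+\sum_{j=2}^J\bigl[\Phi(v_j,j)-\Phi(v_j,j-2)\bigr]
 \le2\sum_{j\ge1}\log(1+v_j/j).
\]
Also
$\sum_ir_i=\sum_{j\le J}\sum_{l=1}^{v_j}(j+l)^{-1}
\le\sum_j\log(1+v_j/j)$. Finally,
\[
 \sum_{j\ge1}\log(1+v_j/j)\le\int_0^\infty\log(1+N/u^2)\,du=\pi\sqrt N.
 \qedhere
\]
\end{proof}

\begin{lemma}[Perturbed counts]\label{lem:perturb}
Let $q=\alpha/(\alpha+\beta)$ and
$\hat q=\hat\alpha/(\hat\alpha+\hat\beta)$, with all four parameters
positive. For every $\eta\in[0,1]$,
\[
 d(\eta\|\hat q)\le2d(\eta\|q)+\frac1{\alpha+\beta}
 \left[\frac{(\hat\alpha-\alpha)^2}{\hat\alpha}
      +\frac{(\hat\beta-\beta)^2}{\hat\beta}\right].
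\]
\end{lemma}
\begin{proof}
Let $f$ be the log likelihood ratio of Bernoulli$(q)$ to
Bernoulli$(\hat q)$. Then $d(\eta\|\hat q)=d(\eta\|q)+\E_\eta f$, and
the variational formula for divergence gives
$\E_\eta f\le d(\eta\|q)+\log\E_qe^f$. Here
\[
 \E_qe^f=\frac{\hat\alpha+\hat\beta}{\alpha+\beta}\cdot
 \frac{\alpha^2/\hat\alpha+\beta^2/\hat\beta}{\alpha+\beta}.
\]
Apply $\log u\le u-1$ to each factor.
\end{proof}

\section{Quantum estimates of gap counts}\label{sec:counts}
The two counts in context $j$ are the numbers of occurrences of the
patterns $10^{j-1}1$ and $10^j$. This section estimates many such counts
at once. We first obtain prescribed additive errors under a promise,
and then remove the promise by successive refinement.

Fix integers $1\le A\le L$. The input $x$ has a known length $t\le L$.
Let $\mathcal P$ be any set of patterns of the two forms above with
$A\le j<2A$. Write $\nu_p=\nu_p(x)$ for the number of occurrences of
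$p\in\mathcal P$.

\begin{theorem}[Simultaneous counting]\label{thm:count}
Let numbers $b_p\ge1$ and $k\ge1$ be given such that
$\sum_p\nu_p/(\nu_p+b_p)\le k$ for every input. There is a quantum
algorithm with $O(\sqrt{kL})$ queries that returns
$\hat\nu_p\in[0,L]$ satisfying, for every input and every
$p\in\mathcal P$,
\[
 \E\,\frac{(\hat\nu_p-\nu_p)^2}{\hat\nu_p+b_p}\le100.
\]
\end{theorem}

\subsection{Additive errors under a promise}
We use the following case of the state conversion theorem of Lee,
Mittal, Reichardt, \v Spalek, and Szegedy \cite[Section 4]{lmrss11}.
Let $\mathcal D\subseteq\{0,1\}^t$, and let $\Gamma_x$,
$x\in\mathcal D$, be unit vectors. Suppose there are vectors
$u_{x,i},v_{x,i}$ such that, for all $x,x'\in\mathcal D$,
\begin{equation}
 1-\langle\Gamma_x,\Gamma_{x'}\rangle
 =\sum_{i:\,x_i\ne x'_i}\langle u_{x,i},v_{x',i}\rangle,\qquad
 \sum_i\|u_{x,i}\|^2\le W,\quad\sum_i\|v_{x,i}\|^2\le W.
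 \label{eq:conversion}
\end{equation}
Then for each fixed $\varepsilon>0$, an algorithm with
$O_\varepsilon(1+W)$ queries prepares a state within $\varepsilon$ of
$\Gamma_x\otimes|0\rangle$ on every input $x\in\mathcal D$.

\begin{lemma}\label{lem:linear}
Given $\sigma_p>0$ and $V>0$, there is a quantum algorithm with
$O(1+\sqrt{LV})$ queries that returns $\tilde\nu_p\in[0,L]$ with the
following property. If $\sum_p\nu_p/\sigma_p^2\le V$, then
$\Pr(|\tilde\nu_p-\nu_p|\le\sigma_p)\ge3/4$ for each $p$.
\end{lemma}
\begin{proof}
Assume $t\ge1$. Cut the input into $G\le2L/A$ consecutive cells of
length $A$, the last possibly shorter. Every pattern begins with
$10^{A-1}$, so an occurrence starts at the last one of some cell.

For cell $g$, consider the following decision tree. Read the cell from
right to left until a one appears. If one does, read to the right of the
cell until another one appears, the input ends, or $2A$ further symbols
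have been read. The tree reads at most $3A$ zeros and two ones. Its leaf
determines, for every $p$, the indicator $I_{g,p}(x)$ that an occurrence
of $p$ starts in the cell. Thus $\nu_p=\sum_gI_{g,p}$.

Assign orthonormal vectors to the nodes of this tree. If it reads
position $i$ on input $x$, let $w_{x,g,i}$ be the vector of the node
making that read, multiplied by $A^{1/4}$ if $x_i=1$ and by $A^{-1/4}$
if $x_i=0$. Otherwise let $w_{x,g,i}=0$. Two inputs receive different
answers at a common node only where their paths separate. Hence
\begin{equation}
 \sum_{i:\,x_i\ne x'_i}\langle w_{x,g,i},w_{x',g,i}\rangle
 =\ind_{\{x,x'\text{ reach different leaves}\}},\qquad
 \sum_i\|w_{x,g,i}\|^2\le5\sqrt A.                 \label{eq:tree}
\end{equation}

Let $\mathcal D$ consist of the inputs satisfying the promise. Put
$z_x=(\nu_p(x)/\sigma_p)_p$, and define unit vectors in
$L^2(\mathbb R^{\mathcal P})$ by
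\[
 \Gamma_x(\zeta)=(2/\pi)^{|\mathcal P|/4}e^{-\|\zeta-z_x\|^2},
 \qquad
 \langle\Gamma_x,\Gamma_{x'}\rangle=e^{-\|z_x-z_{x'}\|^2/2}.
\]
Let $\xi$ be a standard Gaussian vector in $\mathbb R^{\mathcal P}$,
and let $S$ be independent and uniform on $[0,1]$. Put
\[
 f_g(x)=\sum_p\xi_pI_{g,p}(x)/\sigma_p,\qquad
 F_x=\sum_gf_g(x)=\langle\xi,z_x\rangle.
\]
A centered Gaussian variable $Y$ of variance $a^2$ satisfies
$\E[Y\sin(sY)]=sa^2e^{-s^2a^2/2}$. Integration over $s\in[0,1]$ gives
\begin{equation}
 1-\langle\Gamma_x,\Gamma_{x'}\rangle
 =\E\bigl[(F_x-F_{x'})\sin(SF_x-SF_{x'})\bigr].     \label{eq:gauss}
\end{equation}
With $\tau=(V/G)^{1/4}$, define square-integrable vector functions of
$(\xi,S)$ by
\begin{align*}
 u_{x,i}&=\bigoplus_g\bigl(f_g(x)/\tau,\ \tau\bigr)
   \otimes(\sin SF_x,\ \cos SF_x)\otimes w_{x,g,i},\\
 v_{x,i}&=\bigoplus_g\bigl(\tau,\ -f_g(x)/\tau\bigr)
   \otimes(\cos SF_x,\ -\sin SF_x)\otimes w_{x,g,i}.
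\end{align*}
In $\langle u_{x,i},v_{x',i}\rangle$, the first tensor factor gives
$f_g(x)-f_g(x')$ and the second gives $\sin(SF_x-SF_{x'})$. The first
vanishes if $x,x'$ reach the same leaf of tree $g$. Thus \eqref{eq:tree}
and \eqref{eq:gauss} prove the identity in \eqref{eq:conversion}.
Moreover $\sum_g\E f_g(x)^2=\sum_p\nu_p/\sigma_p^2\le V$, so we may take
\[
 W=5\sqrt A\,(V/\tau^2+G\tau^2)=10\sqrt{AGV}\le15\sqrt{LV}.
\]
Only finitely many vectors occur, so all the spaces can be replaced by
finite-dimensional spans.

Prepare $\Gamma_x$ with $\varepsilon=1/10$ and measure $\zeta$. In the
exact state, $\zeta_p$ is Gaussian with mean $\nu_p/\sigma_p$ and
variance $1/4$, so it is within $7/8$ of its mean with probability
above $0.9$. Truncate it to $[0,L/\sigma_p]$, round it with error at
most $1/8$ to a finite subset of that interval, and multiply by
$\sigma_p$. This is a measurement with finitely many outcomes, and it
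compresses to one on the span of the $\Gamma_x$. The preparation error
lowers each success probability by at most $1/10$.
\end{proof}

\subsection{Successive refinement}
\begin{proof}[Proof of Theorem~\ref{thm:count}]
We estimate $y_p=\sqrt{\nu_p+b_p}$. Let $I\ge0$ be least with
$2^I\ge\sqrt L$, and start from $y_p^{(I)}=\sqrt{b_p}$. For
$i=I,\ldots,1$, perform the following stage.
\begin{enumerate}
\item Put $\sigma_p=2^i(y_p^{(i)}+2^i)/10$ and $V=300k\,4^{-i}$.
\item Run Lemma~\ref{lem:linear} independently $O(i)$ times and let
 $\tilde\nu_p$ be the coordinatewise median. Choose the number of runs
 so that, under the promise, each coordinate has error above $\sigma_p$
 with probability at most $64^{-i}/2$.
\item Let $y_p^{(i-1)}$ be the point of
 $[y_p^{(i)}-2^i,y_p^{(i)}+2^i]$ nearest to
 $\tilde y_p=\sqrt{\tilde\nu_p+b_p}$.
\end{enumerate}
All estimates stay in $[\sqrt{b_p},\sqrt{L+b_p}]$. Return
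$\hat\nu_p=(y_p^{(0)})^2-b_p$. Since $2^i<2\sqrt L$ and $k\ge1$, stage
$i$ makes $O(i2^{-i}\sqrt{kL})$ queries, whether or not its promise
holds. The total is $O(\sqrt{kL})$.

The inequality $|y_p^{(l)}-y_p|\le2^l$ holds for $l=I$. Say that $p$ is
\emph{lost at stage $i$} if it holds for all $l\ge i$ and fails for
$l=i-1$. By step~3, all subsequent errors in that coordinate are at most
$3\cdot2^i$. We prove by downward induction that
\begin{equation}
 \Pr(p\text{ is lost at stage }i)\le64^{-i}\quad\text{for every }p.
 \label{eq:lost}
\end{equation}

The promise at stage $i$ says that
\[
 \sum_p\frac{\nu_p}{\nu_p+b_p}
       \left(\frac{y_p}{y_p^{(i)}+2^i}\right)^2\le3k.
\]
Coordinates not yet lost contribute at most $k$ in total. For a
coordinate lost at stage $l>i$, the squared ratio is at most
$9\cdot4^{l-i}$. By induction, the lost coordinates contribute at most
$9k\sum_{l>i}4^{l-i}64^{-l}=\frac35k\,64^{-i}$ in expectation. By
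Markov's inequality the promise fails with probability less than
$64^{-i}/2$.

Now suppose that $p$ is not yet lost and
$|\tilde\nu_p-\nu_p|\le\sigma_p$. With $\Delta=|\tilde y_p-y_p|$,
\[
 \Delta\max\{y_p,\Delta\}\le|\tilde y_p^2-y_p^2|
 \le2^i(y_p+2^{i+1})/10.
\]
If $\Delta>2^{i-1}$, the right side is at most
$2^{i-1}\max\{y_p,\Delta\}$, a contradiction. Hence $\Delta\le2^{i-1}$.
The interval in step~3 contains $y_p$, so that step does not increase
the error. This proves \eqref{eq:lost}.

The final error $\Delta_p=|y_p^{(0)}-y_p|$ therefore satisfies
\[
 \E\Delta_p^4\le1+\sum_{i\ge1}81\cdot16^i\,64^{-i}=28.
\]
Since $y_p^{(0)}\ge1$,
\[
 \frac{(\hat\nu_p-\nu_p)^2}{\hat\nu_p+b_p}
 \le\Delta_p^2(2+\Delta_p)^2\le8\Delta_p^2+2\Delta_p^4.
\]
The expectation is at most $8\sqrt{28}+56<100$.
\end{proof}

\section{Risk of the predictors}\label{sec:upper}
\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
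Given $X_1^{s-1}$, the prediction $\hat q_s$ is independent of $\eta_s$,
and the conditional mean of $\eta_s$ is $P(X_s=1\mid X_1^{s-1})$. By
convexity it suffices to bound $\E\,d(\eta_s\|\hat q_s)$.

Fix $1\le L\le n+1$ and put $N=L+H$. Draw $t$ uniformly from
$\{0,\ldots,L-1\}$ and run the code \eqref{eq:code} on the word starting
at $X_{n-t+1}$. The symbol $X_{n+m}$ has position $t+m$ in this word.
Each position arises from at most $\min\{L,H\}$ pairs $(t,m)$ with
$1\le m\le H$. By stationarity and Lemma~\ref{lem:code}, the expected
average of $d(\eta\|q)+r$ over the $H$ predictions is at most
\begin{equation}
 \frac{\min\{L,H\}}{LH}\,O(\sqrt N)=O(N^{-1/2}).     \label{eq:average}
\end{equation}
Taking $L=1+\ell_{\rm c}$ and reading the suffix proves the classical
bound.

For the quantum bound, let $L=\lfloor c\,\ell_{\rm q}\rfloor$ for a small
constant $c>0$. If $L\le H$, then $\ell_{\rm q}=O(H)$, and the classical
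predictor with no queries suffices. Assume $L>H$, so that $N\le2L$. We
approximate the predictor just described.

First locate the last one among the final $\min\{t,J\}$ symbols of the
history, or find that there is none. Quantum minimum finding \cite{dh96}
does this with probability at least $1/2$ in $O(\sqrt J)$ queries.
Keeping the best of $O(\log N)$ answers reduces the failure probability
to $1/N$, at a cost of $O(\sqrt L)$ queries. On success, the predictor
knows at each later step whether the context exceeds $J$, and knows the
context if it does not. The contexts at most $J$ that can occur lie in a
known set $\mathcal J$. This set is a union of two intervals of at most
$H$ integers, one for the gap in progress and one for later gaps.

For each power of two $A\le L$ such that
$\mathcal J_A=\mathcal J\cap[A,2A)$ is nonempty, apply
Theorem~\ref{thm:count} to the suffix of length $t$. For
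$j\in\mathcal J_A$, use $10^{j-1}1$ with $b_p=1$ and $10^j$ with
$b_p=j$. Counts in bands with $A>L$ are zero. The patterns of the first
form occur at most $L/A$ times in total, and those of the second form at
most $L$ times. We may therefore take
\[
 k=k_A=2\min\{|\mathcal J_A|,\ L/A\}.
\]
Since $|\mathcal J_A|\le A$, we have $\sum_A\sqrt{k_A}=O(L^{1/4})$. We
also have $\sum_A\sqrt{k_A}=O(\sqrt H)$: the bands with $A\le H$ give a
geometric sum, and $\mathcal J$ meets at most four other bands. The
total number of queries is
\[
 O\bigl(\min\{\sqrt{LH},\,L^{3/4}\}\bigr).
\]
Because $L\le2c\max\{T^2/H,T^{4/3}\}$, this is at most $T$ when $c$ is
small enough.

Use \eqref{eq:code} with the estimated suffix counts, adding the exact
counts from the symbols shown after time $n$. Adding the same
nonnegative number to $\alpha$ and $\hat\alpha$ cannot increase
$(\hat\alpha-\alpha)^2/\hat\alpha$, and likewise for $\beta$. Condition
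on the whole path, on $t$, and on success of the first search. By
Lemma~\ref{lem:perturb} and Theorem~\ref{thm:count}, each prediction has
expected loss at most $2d(\eta\|q)+200r$. Now apply \eqref{eq:average}.
All predictions lie in $[1/(4N),1-1/(4N)]$, so failure of the first
search adds at most $\log(4N)/N$.
\end{proof}

\section{Hazards hidden in rare clusters}\label{sec:lower}
\subsection{The sources}
Fix an integer $K\ge1$ and put $\rho=1/(4K)$. Let $B$ contain each
integer $i\le n+H$ independently with probability $\rho$. A \emph{chain}
is a finite set of integers whose successive spacings are at most $K$.
Almost surely $B$ splits into maximal chains, called \emph{clusters}.

Let $\theta$ be uniform on $\{0,1\}^K$ and independent of $B$, and put
$\theta_j=1$ for $j>K$. In each cluster keep the first point. Proceeding
to the right, keep a point exactly when its distance $j$ from the last
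kept point has $\theta_j=1$. Let $X=\Psi_\theta(B)$ be the indicator of
the kept points. The first point of a cluster obeys the same rule, since
its distance from earlier points exceeds $K$. The rule uses only the
past and commutes with shifts. Given $\theta$, therefore, $X$ is a
stationary renewal process with hazard $\rho\theta_j$ at $j$. Its gaps
have a geometric tail, so its law belongs to $\R$.

For $1\le a\le K$, call a chain \emph{$a$-sensitive} if two of its
points are at distance $a$. Only such clusters are affected by
$\theta_a$. Call a cluster \emph{recent} if it has a point larger than
$n-K$. Let $D_a$ be the union of the $a$-sensitive clusters that are not
recent, and put
\[
 B^a=B\setminus D_a,\qquad X^a=\Psi_\theta(B^a).
\]
The sequences $X$ and $X^a$ agree outside $D_a$, and in particular after
time $n$. The sets $B$ and $B^a$ have the same recent clusters. For
$i\in B$, let $m_i$ be the size of the cluster containing $i$.

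\begin{lemma}[Deleted clusters]\label{lem:cluster}
Put $\lambda=\rho/(1-\rho)$. There is a constant $\kappa$ such that, for
all $i$ and $a$,
\begin{equation}
 \sum_{\substack{Y\ni i\\Y\text{ an $a$-sensitive chain}}}
       |Y|^2\lambda^{|Y|}\le\kappa\rho^2.             \label{eq:chains}
\end{equation}
Moreover, every nonnegative function $f$ of $(\theta,B^a)$ satisfies
\begin{equation}
 \E\bigl[f\,m_i^2\ind_{\{i\in D_a\}}\bigr]\le\kappa\rho^2\,\E f.
 \label{eq:hidden}
\end{equation}
\end{lemma}
\begin{proof}
An $a$-sensitive chain of size $m$ through $i$ is determined by the rank
of $i$, the ranks of a pair at distance $a$, and $m-2$ of its spacings.
There are at most $m^3K^{m-2}$ such chains. Since $\lambda\le1/(3K)$,
the sum in \eqref{eq:chains} is at most
$\lambda^2\sum_{m\ge2}m^53^{2-m}=O(\rho^2)$.

Fix $Y$ and consider the event that $Y$ is one of the clusters forming
$D_a$. Removing $Y$ from $B$ leaves every other cluster unchanged, and
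hence leaves $B^a$ unchanged. This map is injective on the event and
multiplies probabilities by $\lambda^{-|Y|}$. The integral of $f$ over
the event is thus at most $\lambda^{|Y|}\E f$. Multiply by $|Y|^2$ and
sum over $Y\ni i$.
\end{proof}

It matters that whole clusters are deleted. If only the second point of
a pair were removed, the first would remain as a clue, and the position
$a$ steps later would be altered with conditional probability of order
$\rho$. In \eqref{eq:hidden} the probability is $O(\rho^2)$ at every
position, even for an observer who knows all of $B^a$.

\subsection{What the queries can detect}
Fix a $T$-query predictor, and call $\ind_{\{\hat q_s\ge\rho/4\}}$ its
\emph{decision} at time $s$. Given $(\theta,B)$, let $\delta_a$ be the
total variation distance between the laws of its $H$ decisions on $X$
and on $X^a$.

For $n+H/2<s\le n+H$ and $1\le a\le K$, let $E_{s,a}$ be the event
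\[
 B\cap[s-a-K,s-1]=\{s-a\}.
\]
Equivalently, $s-a$ is the first point of a recent cluster that has no
other point before $s$. Put
\[
 Z_a=\sum_s\ind_{E_{s,a}},\qquad
 \mathcal A=\{a:Z_a>0\},\qquad k=\min\{H,K\}.
\]
For fixed $s$ the events are disjoint, so $|\mathcal A|\le k$. The set
$\mathcal A$ is a function of the recent clusters, and hence of each
$B^a$.

\begin{lemma}\label{lem:detect}
Let $\Lambda=k^{-1}\E\sum_{a\in\mathcal A}\delta_a^2$. In both models
$\Lambda\le\kappa\rho^2n$. In addition,
\[
 \Lambda\le\kappa\rho^2T\ \text{ classically},\qquad
 \Lambda\le4\rho T\sqrt{\kappa/k}\ \text{ quantumly}.
\]
\end{lemma}
\begin{proof}
We have $\delta_a^2\le\sum_{i=1}^n\ind_{\{i\in D_a\}}$. Applying
\eqref{eq:hidden} with $f=\ind_{\{a\in\mathcal A\}}$ gives the first
bound.

For a classical predictor, let $p_i^a$ be the probability that it reads
position $i$ on input $X^a$, so that $\sum_ip_i^a\le T$. With the same
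random choices, the two runs agree unless the run on $X^a$ reads a
position of $D_a$. Hence
$\delta_a^2\le\delta_a\le\sum_{i\in D_a}p_i^a$. Apply \eqref{eq:hidden}
with $f=\ind_{\{a\in\mathcal A\}}p_i^a$.

For a quantum predictor, regard the symbols after time $n$ as parameters
of its circuit, and defer all measurements. These symbols are the same
for $X$ and $X^a$, so the two runs use the same unitaries between
queries. Let $\psi$ and $\psi^a$ be their states just before a given
query, and let $\Pi_i$ project on query index $i$. The query changes
$\langle\psi,\psi^a\rangle$ by at most
$2\sum_{i\in D_a}\|\Pi_i\psi\|\,\|\Pi_i\psi^a\|$ in absolute value. By
Cauchy--Schwarz, it increases
$\E\sum_{a\in\mathcal A}\|\psi-\psi^a\|^2$ by at most
\[
 4\left(\E\sum_{a\in\mathcal A}\sum_{i\in D_a}
            \frac{\|\Pi_i\psi\|^2}{m_i^2}\right)^{1/2}
  \left(\E\sum_{a\in\mathcal A}\sum_{i\in D_a}
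            m_i^2\|\Pi_i\psi^a\|^2\right)^{1/2}.
\]
A cluster of size $m$ is $a$-sensitive for at most $m^2$ values of $a$,
so the first expectation is at most one. The second is at most
$\kappa\rho^2k$, by \eqref{eq:hidden} with
$f=\ind_{\{a\in\mathcal A\}}\|\Pi_i\psi^a\|^2$. The states are initially
equal, and $\delta_a$ is at most their final distance. Sum over the $T$
queries.
\end{proof}

\subsection{From detection to risk}
\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Let $\ell$ be $\ell_{\rm c}$ or $\ell_{\rm q}$, according to the model.
Take $K=\lceil C_0\sqrt{H+\ell}\,\rceil$ for a large constant $C_0$.

Since $\ell\le n$, we have $K\le(n+H)/2$ unless $n+H$ is bounded by a
constant. In that case use the two memoryless sources with means $1/3$
and $2/3$. Both belong to $\R$ and give every history probability at
least $3^{-n}$. Pinsker's inequality gives
$d(1/3\|q)+d(2/3\|q)\ge1/9$. The minimax risk is then at least
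$3^{-n}/(18H)$, which suffices. From now on assume $K\le(n+H)/2$.

We claim that $\Lambda\le128^{-2}$ when $C_0$ is large. If $\ell=n$, or
if the predictor is classical, Lemma~\ref{lem:detect} gives
$\Lambda\le\kappa\rho^2\ell\le\kappa/C_0^2$. Otherwise
$\ell=T^2/H+T^{4/3}$, so both $K\sqrt H$ and $K^{3/2}$ are at least
$C_0T$. Then
$\Lambda\le\sqrt\kappa\,T/(K\sqrt k)\le\sqrt\kappa/C_0$, proving the
claim. Each $Z_a$ is bounded by a binomial variable with parameters
$H,\rho$. Thus $\sum_a\E Z_a^2\le K(H\rho+H^2\rho^2)\le H^2/k$, and
\begin{equation}
 \E\sum_aZ_a\delta_a\le\sqrt{H^2/k}\,\sqrt{k\Lambda}\le H/128.
 \label{eq:transfer}
\end{equation}

Let $G_a$ be the event that no recent cluster is $a$-sensitive. We have
$\Pr(E_{s,a})\ge\rho(1-\rho)^{2K}\ge\rho/2$. On
$E_{s,a}\setminus G_a$, the set $B$ contains $s-a$ and an $a$-sensitive
chain meeting $(n-K,n+H]$. Separate the chains that contain $s-a$ from
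those that do not, and use \eqref{eq:chains}. For large $C_0$,
\[
 \Pr(E_{s,a}\setminus G_a)
 \le\kappa\rho^2+\rho(K+H)\kappa\rho^2\le\rho/4.
\]
Hence $\Pr(E_{s,a}\cap G_a)\ge\rho/4$.

Count a \emph{mistake} at $(s,a)$ if $E_{s,a}$ occurs and the decision
at time $s$ differs from $\theta_a$. On $G_a$, the sequence $X^a$ does
not depend on $\theta_a$. Given $B$ and the other coordinates of
$\theta$, the run on $X^a$ therefore makes this mistake with probability
$1/2$ on $E_{s,a}\cap G_a$. Passing to the actual input $X$ changes its
conditional probability given $(\theta,B)$ by at most $\delta_a$. There
are at least $H/2$ values of $s$. By \eqref{eq:transfer}, the expected
number of actual mistakes is at least
\[
 \frac12\cdot\frac H2\cdot K\cdot\frac\rho4-\frac H{128}=\frac H{128}.
\]

On $E_{s,a}$ the last one of $X$ before $s$ is at $s-a$, and $s-a\ge1$
because $s>K$. Given $\theta$, the true conditional probability of a one
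is thus $\rho\theta_a$. Since $d(p\|q)\ge(\sqrt p-\sqrt q)^2$, each
mistake costs at least $\rho/4$, and at most one is counted at each
time. The risk averaged over $\theta$ is at least
$\rho/512=\Omega((H+\ell)^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
By Theorem~\ref{thm:main}, risk at most $\gamma/\sqrt n$ forces
$H+\ell=\Omega(n/\gamma^2)$. For small $c_\gamma$ this gives
$\ell=\Omega(n/\gamma^2)$. Conversely, $\ell=n$ gives risk
$O(n^{-1/2})$. Solving for $T$ proves the query bounds.

For $H=1$ and $L=n+1$, replace the random choice of $t$ in
Section~\ref{sec:upper} by the average of the $n+1$ predictions.
Convexity shows that the risk does not increase. Every suffix containing
a one gives $X_{n+1}$ the same context $j$. A single scan from right to
left counts $10^{j-1}1$ and $10^j$ in all suffixes, so the average takes
$O(n)$ arithmetic operations.
\end{proof}

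\section{No quantum saving for prefix masses}
The predictor of \cite{cm26} is built from the type-uniform code $Q_N$.
Two words have the same type if they have the same first and last one
positions and the same histogram of completed gaps. The code gives $x$ a
mass proportional to $1/|\mathcal T(x)|$, where $\mathcal T(x)$ is its
type class. Up to a known factor, one output of
\cite[Theorem 2]{cm26} is the prefix mass
$Q_{n+1}(x)=Q_{n+1}(x0)+Q_{n+1}(x1)$ of the whole history. The quantum
saving in Corollary~\ref{cor:cost} does not extend to that quantity.

\begin{proposition}
A quantum algorithm that, for every $x\in\{0,1\}^n$, returns
$Q_{n+1}(x)$ within a factor of two with probability at least $2/3$
makes $\Omega(n)$ queries.
\end{proposition}
\begin{proof}
Let $m=\lfloor(n-1)/2\rfloor\ge10$. For $z\in\{0,1\}^m$ take
$x=1z_11z_21\cdots z_m1$, preceded by a zero if $n$ is even. If $z$ has
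weight $w$, then $x$ has $2w$ gaps of length one and $m-w$ of length
two. Put $f(w)=\binom{m+w}{2w}$. Then $|\mathcal T(x0)|=f(w)$ and
$|\mathcal T(x1)|=\binom{m+w+1}{2w+1}\ge f(w)$. Up to the normalizing
constant, the prefix mass lies in $[1/f(w),2/f(w)]$. For
$w=\lfloor m/10\rfloor-1$,
\[
 \frac{f(w+1)}{f(w)}=\frac{(m+w+1)(m-w)}{(2w+1)(2w+2)}>8.
\]
The algorithm therefore distinguishes weight $w$ from weight $w+1$. By
the adversary bound \cite{amb02}, this requires
$\Omega(\sqrt{(m-w)(w+1)})=\Omega(n)$ queries.
\end{proof}
The proposition concerns the masses. It gives no lower bound for
approximating their ratios by some other method.

\section{Prior work and scope}
\subsection{Renewal coding and prediction}
The order $\sqrt N$ of renewal redundancy is due to Csisz\'ar--Shields
\cite{cs96}, and Flajolet--Szpankowski \cite{fs02} refined the
worst-case asymptotics. The prediction rate and the use of suffixes for
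this class come from Han--Jiang--Wu \cite{hjw24}, who also suggested
trying empirical hazards. Chen--Ma \cite{cm26} gave a polynomial-time
predictor. These works give the predictor the whole history, so their
lower bounds say nothing about adaptive reading.

Independent beta priors on hazards are standard \cite{hjort90}, and
\eqref{eq:code} uses the prior Beta$(1,j)$ at age $j$. The growing second
parameter matters twice. It bounds the total sensitivity in
Lemma~\ref{lem:code}, and it gives $k_A\le2L/A$ in
Section~\ref{sec:upper}, which caps the quantum cost at $L^{3/4}$.
Prediction of a block after separate training data is studied for
memoryless and Markov sources in \cite{bg26}, without a query
constraint.

\subsection{Query methods}
The quantum part of Lemma~\ref{lem:detect} is a weighted adversary
argument in the manner of Ambainis \cite{amb02}, following the hybrid
argument of \cite{bbbv97}. Lemma~\ref{lem:cluster} is a Peierls-type
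estimate. The ingredient specific to this problem is the coupling: it
changes one hazard of an exactly stationary renewal process, while
altering each symbol with conditional probability only $O(K^{-2})$.

Amplitude estimation \cite{bhmt02} gives the familiar quadratic saving
for one count. Estimating many quantities through a random linear form
goes back to Jordan \cite{jordan05} and underlies the multivariate
estimators of \cite{va21,chj22}, whose bounds contain logarithmic
factors. The vectors in \eqref{eq:tree} are the decision-tree
construction of Beigi--Taghavi \cite{bt20}, which extends a bound of
Lin--Lin \cite{ll16}. Repeating coarse stages more often than fine ones
is a device from phase estimation \cite{higgins09}.
Theorem~\ref{thm:count} combines these ideas to obtain the moment bound
needed for Kullback--Leibler loss, with no logarithmic overhead. Quantum
estimation of future probabilities from a given model, including a
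renewal example, is treated in \cite{cgy26}. Here the law is unknown and
the oracle holds one sample path.

\subsection{Limits of the statements}
The budget $T$ is a worst-case bound, and the history is stored as a
binary string. A stored list of renewal times would be a different input
model. The quantum predictor assumes coherent access to the string, and
state conversion does not bound its number of gates. The constants in
Theorem~\ref{thm:main} have not been optimized.

\end{document}
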